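# Knowledge Transfer with General Function Approximation: Sharp and Horizon-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a teacher's probabilities can be transferred to a student when the model class is arbitrary. The teacher generates responses of length $H$ over $V$ tokens. The student sees $n$ responses and knows a class of next-token policies of pseudo-dimension $d$. Error is measured by the total variation between whole responses. With complete soft labels, the minimax rate is $d/n$. With only the probabilities of the sampled tokens, it is $(d/n)\log\min\{V,\,2+nH/d\}$. Thus one probability per token already gives a guarantee independent of the response length, and withholding the other probabilities costs a factor of order $\log V$ in the worst case. No horizon-free guarantee is possible with hard labels, or for any student that belongs to the model class. Our optimal students aggregate models trained on random halves of the data. They also satisfy horizon-free oracle inequalities when the teacher lies outside the class.

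## 1 Introduction

Knowledge distillation rests on the idea that a teacher's probabilities say more than its samples (Hinton et al., 2015). How much of this information reaches the student depends on the interface. A language model may return only text, the text with the probability of each generated token, or its whole next-token distribution at every position.

Zhao and Zhu (2023) formalized these three levels as **Hard Labels**, **Partial SLs** (partial soft labels) and **Soft Labels**. For an unstructured table with inputs $\mathcal S$ and labels $\mathcal A$, they proved that the minimax rates in total variation are $\sqrt{|\mathcal S||\mathcal A|/n}$, $|\mathcal S||\mathcal A|/n$ and $|\mathcal S|/n$. They left function approximation and approximation error open.

Both are essential for language models. Almost no prefix is seen twice, the student is usually smaller than the teacher, and an error at any position can spoil a long response. This leads to the following question.

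> *For a general model class and responses of any length, what is each level of privileged information worth?*

We answer it, up to universal constants, at both levels that disclose probabilities. Our only assumption on the class is a bound on its pseudo-dimension, the usual analogue of VC dimension for real-valued functions.

### 1.1 Main Contributions and Clarifications

**Table 1.** Rates for classes of pseudo-dimension $d$, with $n\ge d$ and $\Lambda=\log\min\{V,2+nH/d\}$. Rates are capped at $1$. The last column is added to the upper bound when the teacher is outside the class; its terms are defined in Section 2.2.

| Transfer via | Lower bound | Upper bound | Approximation term |
|---|---|---|---|
| Hard Labels | $\sqrt{d\log H/n}$ (Theorem 3.1) | not studied | not studied |
| Partial SLs | $d\Lambda/n$ (Theorem 4.1) | $d\Lambda/n$ (Theorem 4.3) | $\mathsf{opt}_{\rm step}$ |
| Soft Labels | $d/n$ (Theorem 5.1) | $d/n$ (Theorem 5.2) | $\mathsf{opt}\log(e/\mathsf{opt})$ |

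The gap between the last two rows comes from normalization. With Partial SLs, predicting the reported probabilities is not enough. The student must also avoid spending mass on tokens that the teacher never emits, and those tokens are never labeled. Theorems 4.1 and 4.3 determine the cost of this requirement.

Loss minimization, which is optimal for tables, is no longer optimal. Every learner that returns a member of the class can be forced to pay $d\log(2+nH/d)/n$, even with two tokens and Soft Labels (Theorem 4.2).

Our upper bounds share one principle. When an ensemble fails on a held-out response, a few probabilities along that response witness the failure. These witnesses can be fixed before an ensemble member is drawn, so a counting argument pays only for their number and not for $H$. With Soft Labels, a constant number of witnesses per response suffices. With Partial SLs, we design a decoder that stays normalized and needs at most $2V$.

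As in PAC theory, the rates are worst-case over classes of a given dimension, and particular classes can be easier. The dimension is measured over all prefixes, so any growth of an architecture's dimension with context length is included in $d$. Reported probabilities are exact. Our learners use polynomially many calls to a loss-minimization oracle, which need not itself be efficient.

### 1.2 Related Works on Transfer and Autoregressive Learning

For deterministic teachers, Joshi et al. (2025) proved sample bounds with a factor $\log H$, and Hanneke et al. (2026) removed the dependence on $H$. Li (2026) obtained the optimal realizable rate in terms of the Daniely–Shalev-Shwartz dimension, and listed randomized policies and agnostic supervision as open extensions. We treat both under probability feedback. The three feedback levels coincide for deterministic teachers, so the normalization problem does not arise there.

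For stochastic teachers with hard labels, see Foster et al. (2024), Rohatgi et al. (2025) and Doron-Arad et al. (2026). Jourdan and Flammarion (2026) study samples with quality labels in parametric models. Liu et al. (2026) compare sampled-action and full feedback under reverse KL, and find that the two can have the same offline minimax rate. For total variation and classes of bounded dimension, we show that they do not.

The best previous general bound that we know in our setting is $O(d\log(nH)/n)$ for realizable teachers. It follows by applying multi-instance VC bounds (Sabato and Tishby, 2012) to a consistent learner.

Voting over subsamples underlies optimal PAC learners (Hanneke, 2016; Larsen, 2023; Aden-Ali et al., 2024). Choosing a hypothesis that agrees with an overwhelming majority is an idea of Bousquet et al. (2020). Their bounds are polynomial in a Helly-type parameter, whose role is played here by $V$. Our decoder makes the dependence logarithmic at every horizon. Lemma C.1 is a symmetrization inequality of the kind used by Steinke and Zakynthinou (2020), and Lemma C.2 follows Aden-Ali et al. (2023). The martingale estimates in Appendix B.2 adapt arguments of Burkholder (1966), Davis (1970) and Garsia (1973).

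## 2 Preliminaries

**Notation.** Logarithms are natural, $[N]=\{1,\dots,N\}$ and $u_+=\max\{u,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We set $0\log(e/0)=0$.

### 2.1 Common Setup

Let $\mathcal X$ be a finite set of prompts and $\mathcal A=[V]$, with $V\ge2$. A state is a prefix $s_h=(x,a_1,\dots,a_{h-1})$ with $h\le H$. A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ to each state and generates the response law
$$P_\pi(a_1,\dots,a_H\mid x)=\prod_{h=1}^H\pi(a_h|s_h).$$
Every response law arises from some policy. The case $H=1$ is the setting of Zhao and Zhu.

The student receives $n$ independent trajectories with $x\sim\rho$ and response drawn from $P_{\pi^\star}(\cdot|x)$. Both $\rho$ and the teacher $\pi^\star$ are unknown. With Hard Labels, it receives nothing else. With Partial SLs, it also receives $\pi^\star(a_h|s_h)$ at each step. With Soft Labels, it receives $\pi^\star(\cdot|s_h)$ at each step.

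The student knows a nonempty class $\Pi$ of policies of pseudo-dimension at most $d\ge1$. That is, the sets $\{(s,a,v):f(a|s)<v\}$, for $f\in\Pi$, have VC dimension at most $d$. By the Sauer–Shelah lemma, the number $M$ of patterns they induce on $k$ triples satisfies
$$\log M\le d\log\big(e(1+k/d)\big).\tag{1}$$
We take $\Pi$ to be closed. Taking the closure does not increase the dimension, because thresholds can be shifted to make the finitely many inequalities in a shattering strict.

### 2.2 Quantity of Interest

The risk of a student and the approximation error of the class are
$$\mathsf{TV}(\hat\pi,\pi^\star|\rho)=\mathbb E_{x\sim\rho}\,\mathsf{TV}\big(P_{\hat\pi}(\cdot|x),P_{\pi^\star}(\cdot|x)\big),\qquad \mathsf{opt}=\min_{f\in\Pi}\mathsf{TV}(f,\pi^\star|\rho).$$
For Partial SLs we measure approximation step by step:
$$\mathsf{opt}_{\rm step}=\min_{f\in\Pi}\ \mathbb E_{\rho,\pi^\star}\Big[1-\prod_{h=1}^H\min\Big\{1,\frac{f(a_h|s_h)}{\pi^\star(a_h|s_h)}\Big\}\Big].\tag{2}$$
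The expectation in (2) is the probability that the token-by-token maximal coupling of $f$ and $\pi^\star$ ever fails. It is at least $\mathsf{TV}(f,\pi^\star|\rho)$, with equality when $H=1$. Both approximation errors vanish if $\pi^\star\in\Pi$.

For each feedback level, the minimax risk is
$$\mathfrak R=\sup_{\mathcal X,\Pi}\ \inf_{\hat\pi}\ \sup_{\rho,\ \pi^\star\in\Pi}\mathbb E\,\mathsf{TV}(\hat\pi,\pi^\star|\rho),$$
where $\Pi$ ranges over classes of pseudo-dimension at most $d$ and learners may be randomized. We write $\mathfrak R_{\rm hard}$, $\mathfrak R_{\rm ptl}$ and $\mathfrak R_{\rm ful}$ for the three levels. Throughout, $n\ge d$ and $\Lambda=\log\min\{V,2+nH/d\}$.

### 2.3 Half-Sample Ensembles

Fix a loss $g(f,\zeta)$ and samples $\zeta_1,\dots,\zeta_N$. For $T\subseteq[N]$, let $f_T$ be the lexicographically first minimizer of $\sum_{i\in T}g(f,\zeta_i)$ over $\Pi$. It exists because our losses are lower semicontinuous in $f$. The *half-sample ensemble* $\mu$ is the law of $f_T$ when $T$ is a uniformly random subset of $[N]$. One draw from $\mu$ costs one loss minimization.

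Our high-probability bounds use the *averaged version* of a learner. For each response, it picks an integer $t$ uniformly from $(n/2,n]$ and runs the student trained on the first $t-1$ samples.

## 3 Transfer via Hard Labels

As a baseline, a standard use of Fano's inequality shows that samples alone cannot give a horizon-free guarantee. The proof is in Appendix A.1.

**Theorem 3.1.** For $H\ge3$, $\ \mathfrak R_{\rm hard}\gtrsim\min\{1,\sqrt{d\log H/n}\}$.

## 4 Transfer via Partial SLs

### 4.1 The Price of Unsampled Tokens

**Theorem 4.1.** For all $V\ge2$ and $H\ge1$, $\ \mathfrak R_{\rm ptl}\gtrsim\min\{1,d\Lambda/n\}$.

The teacher in the proof (Appendix A.2) is uniform on a known set of tokens with one unknown token removed. All reported probabilities are known in advance. The student must still find the missing token, which is a coupon-collector problem.

### 4.2 Failure of Every Proper Student

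**Theorem 4.2.** For $V=2$, there is a class $\Pi$ of pseudo-dimension at most $d$ such that every learner with output in $\Pi$ satisfies
$$\sup_{\rho,\ \pi^\star\in\Pi}\mathbb E\,\mathsf{TV}(\hat\pi,\pi^\star|\rho)\gtrsim\min\Big\{1,\frac{d\log(2+nH/d)}n\Big\},$$
even with Soft Labels.

This covers minimization over $\Pi$ of the squared logit loss and of the KL divergence, the optimal tabular methods. For $H=1$ it is the known logarithmic cost of proper learning (Bousquet et al., 2020). The proof is in Appendix A.3.

### 4.3 Consensus Decoding

For each observed token, the learner draws an independent *height* $v_h$, uniform on $[0,\pi^\star(a_h|s_h)]$. This needs only Partial SLs. A sample is now $\zeta=(x,(a_h,v_h)_{h\le H})$. Say that $f$ *rejects* step $h$ if $f(a_h|s_h)<v_h$, and let
$$g_{\rm ptl}(f,\zeta)=\mathbf 1\{f\text{ rejects some step of }\zeta\}.$$
Its mean is the expectation in (2).

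Given a finitely supported distribution $\nu$ on $\Pi$, the decoder $\mathsf{Dec}(\nu)$ generates a response as follows. It starts from $\nu_1=\nu$ and performs three operations at each state $s_h$.

1. **Find the consensus.** For each token $a$, compute the floor
$$\lambda_h(a)=\max\Big\{v\in[0,1]:\nu_h\{f:f(a|s_h)<v\}\le\tfrac1{2V}\Big\}.$$
Let $G_h$ be the set of policies with $f(a|s_h)\ge\lambda_h(a)$ for all $a$. A union bound gives $\nu_h(G_h)\ge1/2$.
2. **Sample.** Draw $f$ from $\nu_h(\cdot\mid G_h)$. Emit $a_h\sim f(\cdot|s_h)$ and draw $v_h$ uniformly from $[0,f(a_h|s_h)]$.
3. **Update if contested.** Call the step *contested* if $v_h>\lambda_h(a_h)$. In that case, let $\nu_{h+1}$ be $\nu_h$ conditioned on $\{f:f(a_h|s_h)\ge v_h\}$. Otherwise let $\nu_{h+1}=\nu_h$.

The first two operations discard rare errors while preserving normalization. The third prevents the same group of ensemble members from causing errors repeatedly.

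Let $\hat\pi_{\rm con}=\mathsf{Dec}(\mu)$, where $\mu$ is the half-sample ensemble for $g_{\rm ptl}$.

**Theorem 4.3.** For every $\rho$ and every teacher $\pi^\star$, in $\Pi$ or not,
$$\mathbb E\,\mathsf{TV}(\hat\pi_{\rm con},\pi^\star|\rho)\le8\,\mathsf{opt}_{\rm step}+\frac{40\,d\log(15V)}{n+1}.$$
The last term can also be replaced by $O(d\Lambda/n)$. Up to constants, these bounds remain valid if $\mu$ is replaced by the empirical law of $O(V^2\log(2nH))$ draws from it.

For every $\delta\in(0,1)$, with probability at least $1-\delta$, the averaged version of $\hat\pi_{\rm con}$ has risk
$$\lesssim\mathsf{opt}_{\rm step}+\frac{d\Lambda+\log(1/\delta)}n.$$

The proof is in Appendix B.1. Together with Theorem 4.1, it gives $\mathfrak R_{\rm ptl}\asymp\min\{1,d\Lambda/n\}$.

## 5 Transfer via Soft Labels

### 5.1 Lower Bound

The usual missing-mass argument (Appendix A.4) gives the following.

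**Theorem 5.1.** For all $V\ge2$ and $H\ge1$, $\ \mathfrak R_{\rm ful}\ge d/(8n)$.

### 5.2 Token-Wise Medians

Soft Labels let the learner detect mass placed on unsampled tokens. For a nonnegative function $q(a|s)$, not necessarily normalized, and a teacher trajectory $\zeta$, define
$$\xi_h=\min\Big\{\frac{q(a_h|s_h)}{\pi^\star(a_h|s_h)},2\Big\}-1,\qquad b_h=\sum_a\big(q(a|s_h)-2\pi^\star(a|s_h)\big)_+.$$
The first quantity is a clipped relative error at the sampled token. The second is the mass that the clipping misses. Put
$$U=\sum_h\xi_h^2,\qquad B=\sum_hb_h,\qquad g_{\rm ful}(q,\zeta)=\min\{1,\sqrt U\}+\min\{1,B\}.\tag{3}$$

Let $\mu$ be the half-sample ensemble for $g_{\rm ful}$, and let $m(a|s)$ be the smallest median of $f(a|s)$ under $\mu$. The student is $\hat\pi_{\rm med}(\cdot|s)\propto m(\cdot|s)$, taken to be uniform if $m(\cdot|s)$ vanishes.

**Theorem 5.2.** For every $\rho$ and every teacher $\pi^\star$, in $\Pi$ or not,
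$$\mathbb E\,\mathsf{TV}(\hat\pi_{\rm med},\pi^\star|\rho)\lesssim\mathsf{opt}\log\frac e{\mathsf{opt}}+\frac dn.$$
The bound remains valid if the medians are taken over $O(\log(nHV))$ draws from $\mu$. With probability at least $1-\delta$, the averaged version satisfies the bound with $d+\log(1/\delta)$ in place of $d$. When $H=1$, the factor $\log(e/\mathsf{opt})$ can be removed.

Hence $\mathfrak R_{\rm ful}\asymp d/n$. The benchmark here is the distance between whole responses, so token-level approximation errors are not summed over the horizon. The proof is in Appendix B.2.

For realizable teachers, the dimension may be measured in any coordinates.

**Proposition 5.3.** Let $\chi_1,\dots,\chi_r$ be real functions that jointly distinguish the next-token distributions used by $\Pi$. Suppose that the functions $(s,j)\mapsto\chi_j(f(\cdot|s))$, for $f\in\Pi$, have pseudo-dimension at most $d'\ge1$. If $\pi^\star\in\Pi$, a learner with Soft Labels has expected risk at most $200d'/(n+1)$.

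Taking logit differences as coordinates covers softmax models in terms of the dimension of those differences. Taking a single injective coordinate recovers the tabular rate $|\mathcal S|/n$. The proof, in Appendix B.3, does not need $\Pi$ to be closed.

## 6 Conclusion

For general classes, disclosing probabilities gives a $1/n$ rate that holds uniformly over response lengths. The sampled-token probabilities provide this benefit, and all remaining probabilities together are worth a further factor of order $\log V$ in the worst case. Two questions about misspecification remain open.

- Can Partial SLs give a horizon-free bound in terms of $\mathsf{opt}$ instead of $\mathsf{opt}_{\rm step}$?
- Can the factor $\log(e/\mathsf{opt})$ in Theorem 5.2 be removed for all $H$?

## Appendix A. Information-Theoretic Arguments

All four constructions have the same form. The prompts are split into $d$ groups, possibly with one dummy prompt on which all policies agree. A policy is indexed by $k=(k_1,\dots,k_d)$, and its behavior in group $j$ depends only on $k_j$. Each entry $\pi_k(a|s)$ in that group has the same value for all but at most one choice of $k_j$.

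Two triples $(s,a,v)$ from the same group therefore show at most three patterns, so the pseudo-dimension is at most $d$. We bound the Bayes risk when the $k_j$ are independent and uniform. Wherever a policy is unspecified, it emits token $1$.

### A.1 Proof of Theorem 3.1

Let $\rho$ be uniform on $[d]$ and let $k_j\in\{0,\dots,H\}$. On prompt $j$, the tokens are independent fair draws from $\{1,2\}$, except that at position $k_j$ token $1$ has probability $1/2+\gamma$. The value $k_j=0$ means no exception. Set
$$\gamma=\min\Big\{\tfrac12,\ \tfrac14\sqrt{d\log(H+1)/n}\Big\}.$$
Distinct values of $k_j$ give response laws at distance at least $\gamma$. Each law has KL divergence at most $4\gamma^2$ from the fair one. So the mutual information between $k_j$ and the data is at most $4\gamma^2n/d\le\frac14\log(H+1)$.

By Fano's inequality, every estimator of $k_j$ errs with probability at least $\frac34-\frac{\log2}{\log(H+1)}\ge\frac14$. Apply this to the candidate nearest to the student's response law. It can be wrong only when the student's error on prompt $j$ is at least $\gamma/2$. The Bayes risk is therefore at least $\gamma/8$. ∎

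### A.2 Proof of Theorem 4.1

For $V=2$, use Theorem 5.1. For $V\ge3$, put $w=2+nH/d$ and
$$m=\min\{V-1,\lceil\sqrt w\rceil\}\ge2,\qquad H'=\min\{H,m\},\qquad \alpha=\min\Big\{\frac1d,\frac{m\log m}{4nH'}\Big\}.$$
Each prompt $j\in[d]$ has mass $\alpha$, and the dummy has the rest. Let $k_j\in[m+1]$. On prompt $j$, the first $H'$ tokens are independent and uniform on $[m+1]\setminus\{k_j\}$. Distinct values of $k_j$ give response laws at distance
$$\Delta=1-(1-1/m)^{H'}\ge H'/(2m).$$

The reported probabilities do not depend on $k$. Thus the posterior of $k_j$ is uniform on the set $C_j\subseteq[m+1]$ of tokens never observed in these positions. If $|C_j|\ge2$, averaging the triangle inequality over pairs in $C_j$ shows that every student has posterior risk at least $\Delta/2$ on prompt $j$.

The number $t$ of observed tokens in these positions has mean $n\alpha H'$. By Markov's inequality, $t\le\frac12m\log m$ with probability at least $1/2$. Given such a $t$, the count $Y=|C_j|-1$ satisfies
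$$\mathbb EY=m(1-1/m)^t\ge me^{-2t/m}\ge1,\qquad \mathbb EY^2\le\mathbb EY+(\mathbb EY)^2.$$
The second-moment inequality gives $\mathbb P(Y>0\mid t)\ge1/2$. Hence $\mathbb P(|C_j|\ge2)\ge1/4$, and the Bayes risk is at least
$$\frac{d\alpha\Delta}8\ge\frac1{16}\min\Big\{1,\frac Hm,\frac{d\log m}{4n}\Big\}.\tag{4}$$
Since $m\le2\sqrt w$, we have $m\log m\le2w\le6nH/d$. Thus $H/m\ge d\log m/(6n)$. Finally, $\log m\ge\Lambda/2$. ∎

### A.3 Proof of Theorem 4.2

Use the parameters of Appendix A.2 with $m=\lceil\sqrt w\rceil$. Group $j$ now consists of the prompts $(j,c_1,\dots,c_{H'})$ with $c_h\in[m+1]$. At step $h\le H'$, policy $\pi_k$ emits token $2$ if $c_h=k_j$, and token $1$ otherwise.

When the teacher is $\pi_k$, give group $j$ mass $\alpha$ and draw the $c_h$ independently and uniformly from $[m+1]\setminus\{k_j\}$. All observed soft labels are then concentrated on token $1$. The posterior of $k_j$ is uniform on the set $C_j$ of symbols absent from the observed prompts of group $j$.

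If $|C_j|\ge2$, a proper output $\pi_{\hat k}$ has $\hat k_j\ne k_j$ with posterior probability at least $1/2$. In that case its average error in group $j$ is $\Delta$. So (4) holds again, now with $\log m\ge\frac12\log w$. ∎

### A.4 Proof of Theorem 5.1

Give each of $d$ prompts mass $1/(2n)$, and give the dummy the rest. On prompt $j$, the first token is $k_j\in\{1,2\}$. This prompt is unobserved with probability at least $1/2$, and then every student has posterior risk at least $1/2$ on it. Summing over $j$ gives $d/(8n)$. ∎

## Appendix B. Arguments for Specific Learners

Fix samples $\zeta_1,\dots,\zeta_N$. Let $\mu_i^{\rm out}$ and $\mu_i^{\rm in}$ be the laws of $f_T$ given $i\notin T$ and $i\in T$. Then $\mu_i^{\rm out}$ is exactly the half-sample ensemble built from the other $N-1$ samples. Moreover, for any comparator $f^\circ\in\Pi$,
$$\sum_i\mathbb E_{f\sim\mu_i^{\rm in}}\,g(f,\zeta_i)=2\,\mathbb E_T\sum_{i\in T}g(f_T,\zeta_i)\le2\,\mathbb E_T\sum_{i\in T}g(f^\circ,\zeta_i)=\sum_ig(f^\circ,\zeta_i).\tag{5}$$

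### B.1 Proof of Theorem 4.3

For a sample $\zeta$ and a set of steps $J\subseteq[H]$, let $E_J(\zeta)$ be the set of policies that reject some step in $J$.

**Lemma B.1 (few witnesses).** For each finitely supported $\nu$, there is a function $\mathrm{err}(\nu,\zeta)\in[0,1]$ with two properties.

1. For a fresh teacher sample $\zeta$, $\ \mathsf{TV}(\mathsf{Dec}(\nu),\pi^\star|\rho)\le\mathbb E_\zeta\,\mathrm{err}(\nu,\zeta)$.
2. If $\mathrm{err}(\nu,\zeta)>0$, then some $J$ with $|J|\le2V$ satisfies
$$\nu(E_J(\zeta))>\frac1{2V},\qquad \mathrm{err}(\nu,\zeta)\le2\nu(E_J(\zeta)).$$

*Proof.* Fix the prompt. Take densities of $(a_h,v_h)_{h\le H}$ with respect to counting measure on tokens and Lebesgue measure on heights. The teacher's density equals $1$ on its support.

The measure $\nu_h$ is determined by the earlier tokens and heights. So the decoder's density is $\prod_hp_h$, where
$$p_h=\nu_h\big(\{f:f(a_h|s_h)\ge v_h\}\mid G_h\big)\le1.$$
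If a factor is zero, we stop the recursion at that step and the product is zero. Set $\mathrm{err}=1-\prod_hp_h$. Its mean is the total variation between the two laws of tokens and heights. Forgetting the heights proves the first property.

Let $e_h$ be the $\nu_h$-mass of the policies that reject step $h$. At an uncontested step, $p_h=1$ by the definition of $G_h$. At a contested step, $e_h>1/(2V)$ by the definition of the floor. There we also have $p_h\ge1-e_h'$ with $e_h'=\min\{1,2e_h\}$, because $\nu_h(G_h)\ge1/2$.

Suppose $\mathrm{err}>0$. Let $J$ consist of the first $2V$ contested steps, or all of them if there are fewer. This set is nonempty. The measure is conditioned exactly at contested steps, so the chain rule gives
$$\nu(E_J)=1-\prod_{h\in J}(1-e_h)>\frac1{2V}.$$
If $|J|=2V$, then $\nu(E_J)\ge1-(1-\frac1{2V})^{2V}>1/2$, and we are done. Otherwise $J$ contains every contested step, and
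$$\mathrm{err}\le\sum_{h\in J}e_h'\prod_{k\in J,\,k<h}(1-e_k')\le2\sum_{h\in J}e_h\prod_{k\in J,\,k<h}(1-e_k)=2\nu(E_J).\qquad∎$$

Define the *witness mass*
$$W(\mu,\zeta)=\max\Big\{\mu(E_J(\zeta)):\ |J|\le2V,\ \mu(E_J(\zeta))\ge\tfrac1{4V}\Big\},$$
with value $0$ if no $J$ qualifies. Lemma B.1 gives $\mathrm{err}(\mu,\zeta)\le2W(\mu,\zeta)$.

**Lemma B.2.** For any $N$ samples and any $f^\circ\in\Pi$,
$$\sum_iW(\mu_i^{\rm out},\zeta_i)\le4\sum_ig_{\rm ptl}(f^\circ,\zeta_i)+\min\Big\{20d\log(15V),\ 5d\log\big(e(1+NH/d)\big)\Big\}.$$

*Proof.* Write $\Sigma$ for the left side and $\Gamma=\sum_ig_{\rm ptl}(f^\circ,\zeta_i)$. Let $I$ index the positive terms of $\Sigma$, so that $|I|\le4V\Sigma$. For $i\in I$, choose a maximizing set $J_i$ and put $E_i=E_{J_i}(\zeta_i)$. These events depend on the samples but not on $T$.

Membership in all the $E_i$ is determined by at most $k=\min\{8V^2\Sigma,NH\}$ threshold comparisons. Also, $f\in E_i$ implies $g_{\rm ptl}(f,\zeta_i)=1$. Lemma C.1, (1) and (5) therefore give
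$$\Sigma\le2\Gamma+5d\log\big(e(1+k/d)\big).$$
Using $k\le NH$ proves the second bound. For the first, use
$$\log(1+8V^2\Sigma/d)\le\log(80V^2)+\Sigma/(10d).$$
This yields $\Sigma\le2\Gamma+5d\log(80eV^2)+\Sigma/2$. Rearrange and note that $80e\le15^2$. ∎

*Proof of Theorem 4.3.* Let $f^\circ$ attain (2). Apply Lemma C.2 to the loss $W$, using Lemma B.2 with $N\le n+1$. The bounds in expectation then follow from Lemma B.1. The bound for the averaged version follows in the same way, by convexity of total variation.

Now let $\nu$ be the empirical law of $K$ draws from $\mu$. For fixed $\zeta$ and $J$, the Chernoff bound gives
$$\mathbb P\Big(\nu(E_J)>2\max\big\{\mu(E_J),\tfrac1{4V}\big\}\Big)\le e^{-K/(12V)}.$$
There are at most $(H+1)^{2V}$ sets $J$ of size at most $2V$. If $K\ge12V(2V\log(H+1)+\log n)$, then none of these events occurs with probability at least $1-1/n$.

In that case, the set $J$ from Lemma B.1 has $\mu(E_J)>1/(4V)$ and $\nu(E_J)\le2\mu(E_J)$. Hence $\mathbb E_\nu\,\mathrm{err}(\nu,\zeta)\le4W(\mu,\zeta)+1/n$, which proves the claim about finitely many draws. ∎

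### B.2 Proof of Theorem 5.2

We first bound the leave-one-out loss of medians, and then compare the loss (3) with total variation.

Call $m$ a *near-median* of a distribution $\mu$ on real functions if, at every point $c$, both $\mu\{f(c)\ge m(c)\}$ and $\mu\{f(c)\le m(c)\}$ are at least $1/3$.

**Lemma B.3 (one witness).** Let the functions $f_T$, for $T\subseteq[N]$, belong to a class of pseudo-dimension at most $d$. For each $i$, let
$$D_i(q)=\sum_c\ell_{i,c}(q(c))$$
be a finite sum, where each $\ell_{i,c}\ge0$ is nonincreasing up to some point and nondecreasing from that point on. Let $m_i$ be any near-median of $\mu_i^{\rm out}$. If $\varphi:[0,\infty)\to[0,1]$ is concave and nondecreasing with $\varphi(0)=0$, then
$$\sum_i\varphi(D_i(m_i))\le12\sum_i\mathbb E_{f\sim\mu_i^{\rm in}}\,\varphi(D_i(f))+200d.$$

*Proof.* Discard the indices with $D_i(m_i)=0$. Let $I$ be the set of remaining indices for which
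$$\mathbb E_{f\sim\mu_i^{\rm in}}\min\{1,D_i(f)/D_i(m_i)\}\le1/12.$$
The assumptions on $\varphi$ give $\varphi(u)\ge\varphi(v)\min\{1,u/v\}$. So every remaining $i\notin I$ satisfies $\varphi(D_i(m_i))\le12\,\mathbb E_{\mu_i^{\rm in}}\varphi(D_i(f))$. It suffices to show that $|I|\le200d$.

Fix $i\in I$. For each $c$, one of the events $\{f(c)\ge m_i(c)\}$ and $\{f(c)\le m_i(c)\}$ forces $\ell_{i,c}(f(c))\ge\ell_{i,c}(m_i(c))$. Call it $E_{i,c}$. For every $f$,
$$\sum_c\frac{\ell_{i,c}(m_i(c))}{D_i(m_i)}\,\mathbf 1\{f\in E_{i,c}\}\le\min\Big\{1,\frac{D_i(f)}{D_i(m_i)}\Big\}.$$
The weights on the left sum to one. Averaging over $\mu_i^{\rm in}$ shows that one of these events, call it $E_i$, has $\mu_i^{\rm in}(E_i)\le1/12$. Since $m_i$ is a near-median, $\mu_i^{\rm out}(E_i)\ge1/3$.

On the finite family $\{f_T\}$, each $E_i$ is a strict threshold event or the complement of one. Lemma C.1 and (1) give
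$$|I|/3\le|I|/6+5d\log\big(e(1+|I|/d)\big).$$
Thus $u=|I|/d$ satisfies $u\le30(1+\log(1+u))$, which forces $u<200$. ∎

In the next two lemmas, expectations are over a teacher trajectory, and $\mathcal F_h$ is generated by $(x,a_1,\dots,a_h)$.

**Lemma B.4.** Let $q\ge0$, and let $\bar q$ be its normalization at each state, uniform where $q$ vanishes. Then $\mathsf{TV}(\bar q,\pi^\star|\rho)\le6\,\mathbb E\,g_{\rm ful}(q,\zeta)$.

*Proof.* We first show that every adapted sequence $(\eta_h)$ satisfies
$$\mathbb E\Big|\sum_h\big(\eta_h-\mathbb E[\eta_h|\mathcal F_{h-1}]\big)\Big|\le\sqrt{10}\ \mathbb E S_H,\qquad S_h=\Big(\sum_{k\le h}\eta_k^2\Big)^{1/2}.\tag{6}$$
Let $\sigma$ be the sign of the sum, and put $\Delta_h=\mathbb E[\sigma|\mathcal F_h]-\mathbb E[\sigma|\mathcal F_{h-1}]$. The left side equals $\mathbb E\sum_h\Delta_h\eta_h$. By Cauchy–Schwarz, with $0/0=0$, this is at most
$$\Big(\mathbb E\sum_h\eta_h^2/S_h\Big)^{1/2}\Big(\mathbb E\sum_hS_h\Delta_h^2\Big)^{1/2}.$$
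The first expectation is at most $2\,\mathbb ES_H$, since $\eta_h^2/S_h\le2(S_h-S_{h-1})$. The second equals
$$\mathbb E\sum_k(S_k-S_{k-1})\,\mathbb E\Big[\sum_{h\ge k}\Delta_h^2\,\Big|\,\mathcal F_k\Big]\le5\,\mathbb ES_H,$$
because $\Delta_k^2\le4$ and $\mathrm{Var}(\sigma|\mathcal F_k)\le1$. This proves (6).

Let $L=\prod_h\bar q(a_h|s_h)/\pi^\star(a_h|s_h)$, so that the total variation equals $\mathbb E(1-L)_+$. The normalizing constant at step $h$ is
$$\sum_aq(a|s_h)=1+\mathbb E[\xi_h|\mathcal F_{h-1}]+b_h.$$
Put $\eta_h=\xi_h\mathbf 1\{\sum_{k<h}\xi_k^2\le1/4\}$, and let $Z$ be the centered sum in (6).

On the event $U\le1/4$, all these indicators equal one, $|\xi_h|\le1/2$, and the normalizing constants are positive. Use $\log(1+u)\ge u-u^2$ for the numerators and $\log(1+u)\le u$ for the normalizing constants. This gives $\log L\ge Z-U-B$. Therefore, on every trajectory,
$$(1-L)_+\le\mathbf 1\{U>\tfrac14\}+U\,\mathbf 1\{U\le\tfrac14\}+|Z|+\min\{1,B\}.$$
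The first two terms total at most $2\min\{1,\sqrt U\}$. Since $|\xi_h|\le1$, we have $S_H^2\le\min\{U,5/4\}$. So (6) gives $\mathbb E|Z|\le4\,\mathbb E\min\{1,\sqrt U\}$. Taking expectations finishes the proof. ∎

**Lemma B.5.** If $f$ is a policy and $\varepsilon=\mathsf{TV}(f,\pi^\star|\rho)$, then $\mathbb E\,g_{\rm ful}(f,\zeta)\le40\varepsilon\log(e/\varepsilon)$. For $H=1$, the bound improves to $2\varepsilon$.

*Proof.* For $H=1$, direct summation gives $\mathbb E(|\xi_1|+b_1)=2\varepsilon$.

In general, let $P(w)$ and $Q(w)$ be the probabilities of a prefix $w$, including its prompt, under $\pi^\star$ and $f$. Fix $t\in(0,1/4]$. Call $w$ an *exit* if $|Q(w)-P(w)|>tP(w)$ and no shorter prefix of $w$ has this property. Exits describe disjoint events, so
$$\mathbb P(\text{exit})\le2\varepsilon/t,\qquad\sum_{w\text{ exit}}(Q(w)-P(w))_+\le\varepsilon.\tag{7}$$

*Bounding $B$.* Take $t=1/4$. Consider a state $s$ with $P(s)>0$ and no exit up to and including $s$. Then $Q(s)\ge\frac34P(s)$. If $f(a|s)>2\pi^\star(a|s)$, the extended prefix $sa$ is an exit, and
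$$Q(sa)-P(sa)\ge\tfrac34P(s)\big(f(a|s)-2\pi^\star(a|s)\big).$$
Summing and using (7) gives $\mathbb E[B\,\mathbf 1\{\text{no exit}\}]\le4\varepsilon/3$. Hence $\mathbb E\min\{1,B\}\le8\varepsilon+4\varepsilon/3\le10\varepsilon$.

*Bounding $U$.* The ratios $L_h=\prod_{k\le h}f(a_k|s_k)/\pi^\star(a_k|s_k)$ form a supermartingale with $L_0=1$. Let $\psi(u)=u^2$ for $|u|\le t$, and $\psi(u)=2t|u|-t^2$ otherwise. The function
$$\Psi(u)=\psi(u-1)-2t(u-1)$$
is convex, differentiable and nonincreasing. It satisfies $\Psi(1)=0$ and $\Psi(u)\le4t(1-u)_+$. Define
$$R_h=\Psi(L_h)-\Psi(L_{h-1})-\Psi'(L_{h-1})(L_h-L_{h-1})\ge0.$$
Since $\Psi'\le0$ and $(L_h)$ is a supermartingale, $\mathbb E\sum_hR_h\le\mathbb E\Psi(L_H)\le4t\varepsilon$.

If there is no exit, every $L_h$ lies in $[1-t,1+t]$, and then $R_h=(L_h-L_{h-1})^2\ge\xi_h^2/2$. Markov's inequality and (7) give
$$\mathbb P(\sqrt U>t)\le8\varepsilon/t+2\varepsilon/t\qquad(0<t\le1/4).$$
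It follows that $\mathbb P(\sqrt U>t)\le40\varepsilon/t$ for all $t\in(0,1]$. Integrating yields $\mathbb E\min\{1,\sqrt U\}\le\varepsilon+40\varepsilon\log(1/\varepsilon)$. Adding the bound for $B$ proves the lemma. ∎

*Proof of Theorem 5.2.* Let $\bar g(\mu,\zeta)$ be the supremum of $g_{\rm ful}(m,\zeta)$ over the near-medians $m$ of $\mu$. Both $U$ and $B$ have the form required by Lemma B.3. Apply that lemma with $\varphi(u)=\min\{1,\sqrt u\}$ and $\varphi(u)=\min\{1,u\}$, respectively, and use (5). This gives
$$\sum_i\bar g(\mu_i^{\rm out},\zeta_i)\le12\sum_ig_{\rm ful}(f^\circ,\zeta_i)+400d.$$
Let $f^\circ$ attain $\mathsf{opt}$, and apply Lemma C.2 after halving both losses. Lemma B.4 bounds the student's risk by $6\,\mathbb E_\zeta\,\bar g(\mu,\zeta)$, and Lemma B.5 bounds the comparator's loss. This proves the bound in expectation and, by convexity, the bound for the averaged version.

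By Hoeffding's inequality, the median of $K$ draws from $\mu$ violates the near-median condition at a given pair $(s,a)$ with probability at most $2e^{-K/18}$. The loss on a trajectory involves only $HV$ pairs. So for $K\ge18\log(2nHV)$, the expected loss of the sampled median is at most $\bar g(\mu,\zeta)+2/n$. ∎

### B.3 Proof of Proposition 5.3

Let $f_T\in\Pi$ match all soft labels in $T$, chosen by a rule that ignores the order of the samples. At each state, take the ensemble median of each coordinate $\chi_j$. Output the next-token distribution used by $\Pi$ that has these coordinates if there is one, and the uniform distribution otherwise.

Apply Lemma B.3 with $\varphi(u)=\min\{1,u\}$ and the losses $\mathbf 1\{v\ne\chi_j(\pi^\star(\cdot|s_h))\}$, one for each pair $(h,j)$. All in-sample terms vanish. By Lemma C.2, the probability that some median is wrong along a fresh trajectory is at most $200d'/(n+1)$. On every other trajectory, the student and teacher assign the same probability to the response. The same bound therefore holds for the expected total variation. ∎

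## Appendix C. Auxiliary Lemmas

**Lemma C.1.** Let $(E_i)_{i\in I}$ be sets of functions that do not depend on $T$. Suppose the vector $(\mathbf 1\{f_T\in E_i\})_{i\in I}$ takes at most $M$ values. Then
$$\sum_{i\in I}\mu_i^{\rm out}(E_i)\le2\sum_{i\in I}\mu_i^{\rm in}(E_i)+5\log M.$$

*Proof.* Let $w_i=3/2$ if $i\notin T$, and $w_i=1/2$ otherwise. These variables are independent with mean one, so their product over any fixed index set has mean one. Summing over the possible vectors gives $\mathbb E\prod_{i:f_T\in E_i}w_i\le M$. By Jensen's inequality,
$$\tfrac12\sum_{i\in I}\Big(\mu_i^{\rm out}(E_i)\log\tfrac32-\mu_i^{\rm in}(E_i)\log2\Big)\le\log M.$$
Finally, $\log2\le2\log\frac32$ and $2\le5\log\frac32$. ∎

**Lemma C.2.** Let $\ell(\mathcal D,\zeta)\in[0,1]$ depend on a multiset $\mathcal D$ and a sample $\zeta$. Let $g^\circ(\zeta)\in[0,1]$, $\kappa\ge1$ and $M\ge0$. Suppose that every list of $N\le n+1$ samples satisfies
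$$\sum_{i=1}^N\ell(\{\zeta_j\}_{j\ne i},\zeta_i)\le\kappa\sum_{i=1}^Ng^\circ(\zeta_i)+M.$$
For i.i.d. samples, put $r_t=\mathbb E_\zeta\,\ell(\{\zeta_1,\dots,\zeta_t\},\zeta)$. Then $\mathbb Er_n\le\kappa\,\mathbb Eg^\circ+M/(n+1)$. Moreover, with probability at least $1-\delta$,
$$\frac1{\lceil n/2\rceil}\sum_{n/2<t\le n}r_{t-1}\lesssim\kappa\,\mathbb Eg^\circ+\frac{M+\kappa\log(3/\delta)}n.$$

*Proof.* The first claim follows from exchangeability with $N=n+1$.

For the second, put $u=\log(3/\delta)$. A variable $X\in[0,1]$ with mean $p$ satisfies $\mathbb Ee^X\le e^{2p}$ and $\mathbb Ee^{-X}\le e^{-p/2}$. Hence, for adapted $X_t\in[0,1]$ with conditional means $p_t$, each of the inequalities
$$\sum X_t\le2\sum p_t+u,\qquad\sum p_t\le2\sum X_t+2u\tag{8}$$
fails with probability at most $\delta/3$.

Take $X_t=\ell(\{\zeta_1,\dots,\zeta_{t-1}\},\zeta_t)$ for $n/2<t\le n$, and let $\Gamma=\sum_{i\le n}g^\circ(\zeta_i)$. In forward time, (8) gives $\sum r_{t-1}\le2\sum X_t+2u$.

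In reverse time, condition on the multiset of the first $t$ samples and on $\zeta_{t+1},\dots,\zeta_n$. This determines all later $X$'s. By exchangeability and the hypothesis, the conditional mean of $X_t$ is at most $(\kappa\Gamma+M)/t$. Since $\sum_{n/2<t\le n}1/t\le1$, (8) gives $\sum X_t\le2(\kappa\Gamma+M)+u$.

A third use of (8) gives $\Gamma\le2n\,\mathbb Eg^\circ+u$. Combining the three inequalities proves the claim. ∎
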